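\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\avv}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\A}{\mathcal{A}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\W}{\mathcal{W}}

\title{Best-effort networks: the heavy traffic exponent of max-min
fairness in large well mixed networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the mean transfer time under max-min fairness grows
with the load in a class of large best-effort networks. There are $N$
links of unit capacity and load $\rho$, arrivals are Poisson and
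document sizes are exponential. Each route consists of $L\geq3$ links,
drawn uniformly or from any well mixed distribution. When $N\to\infty$
and then $\rho\to1$, we prove that the mean transfer time is
$(1-\rho)^{-(2-2/L)}$, up to powers of $\log\frac1{1-\rho}$. Route
length therefore changes the exponent itself. The exponent lies
strictly between the value $1$ achieved by balanced fairness and the
value $2$ predicted for the min policy. The proof compares each link
with a virtual fluid link and needs no assumption of independence
between links.
\end{abstract}

\noindent\textbf{Keywords:} best-effort service, max-min fairness, mean
field, heavy traffic, route length.

\section{Introduction}

A link of load $\rho$, shared equally among a random number of
transfers, delivers a document in a mean time proportional to
$1/(1-\rho)$. When a transfer needs several heavily loaded links at
once, the classical sharing rule is max-min fairness~\cite{BG}. One
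would like to know what replaces $1/(1-\rho)$ under this rule, and how
the answer depends on the number $L$ of links on a route.

In the flow-level model of Massouli\'e and Roberts~\cite{MR}, max-min
fairness is stable when all loads are below one. This was shown by de
Veciana et al.~\cite{VLK} for exponential sizes, and by
Bramson~\cite{Br} for sizes with more than two moments. Less is known
about its performance. Bonald and Prouti\`ere~\cite{BP2} give
insensitive stochastic bounds, and Bonald et al.~\cite{BMPV} compare it
with other allocations on small networks. Heavy traffic theory deals
mainly with a fixed network under proportional or $\alpha$-fair sharing
with $\alpha$ finite~\cite{KKLW,STZ,WMSY}, on the scale $1/(1-\rho)$.
For balanced fairness, a bound on that scale holds in every
network~\cite{BP}.

Large networks were studied by Fayolle, de La Fortelle, Lasgouttes,
Massouli\'e and Roberts~\cite{F}. They replaced max-min fairness by the
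more conservative ``min'' policy and derived heuristic mean field
equations for it. For $L=2$ these equations give a mean transfer time
of order $(1-\rho)^{-2}$; see~\cite{FL,FL2} for further work on this
case. For larger $L$, their numerical solution suggests the same
exponent and a factor of about $\log L$. The authors inferred that
route length matters little once it exceeds one. The behavior of
max-min fairness itself was left open in~\cite{F}.

Here we treat max-min fairness directly, for $L\geq3$, Poisson arrivals
and exponential sizes. We consider large networks with equally loaded
links and well mixed routes, the basic example being the fully
symmetrical network. We prove that the exponent is $2-2/L$, by upper
and lower bounds which match up to logarithmic factors. To our
knowledge, neither bound was known. It follows that max-min fairness is
slower than balanced fairness by a power of $1/(1-\rho)$, and that no
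single route length is representative of the others.

Two features of max-min fairness make the analysis difficult. Adding a
transfer may speed up other transfers, so the monotonicity of the min
policy is lost. Also, a few transfers receive far more than the typical
rate, and they are the ones that determine the exponent. We compare all
links with one virtual link, whose occupancy is steered slowly
downwards. This link is related to the cavity queue of load balancing
models~\cite{BLP}, but no independence is assumed. We use instead a
union bound over all labelings of the links, as in the usual proofs of
expansion for random graphs. The comparison adapts the principle that
order preservation and conservation of mass yield an $L^1$
contraction~\cite{CT}.

Section~\ref{s.model} describes the model and states the result.
Section~\ref{s.prior} gives a priori estimates and reduces the result to
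a statement about individual trajectories. Section~\ref{s.mf} develops
the comparison with the virtual link. Section~\ref{s.ht} proves the two
bounds.

\section{Best-effort networks with well mixed routes}\label{s.model}

There are $N$ links of unit capacity. A route is a set of $L$ links,
where $L\geq3$ is fixed. Transfers arrive on route $r$ as a Poisson
process of rate $\rho w_r$, where $w_r\geq0$ and
$\sum_{r\ni\ell}w_r=1$ for every link $\ell$. Sizes are exponential
with mean $1$, and all these variables are independent. Each link thus
has load $\rho<1$.

In the \emph{fully symmetrical} network, familiar from the theory of
loss networks~\cite{ZK}, all weights equal
$\bar w=1/\binom{N-1}{L-1}$. More generally, call a sequence of weights
indexed by $N$ \emph{well mixed} if, for every fixed $n$,
\begin{equation}\label{mix}
 \frac1N\sum_{r:\,\chi(r)=\mathbf c}(w_r-\bar w)\longrightarrow0
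 \qquad(N\to\infty),
\end{equation}
uniformly over all maps $\chi$ from the links to $\{1,\dots,n\}$ and
all multisets $\mathbf c$ of $L$ labels. This allows sparse route sets.
For instance, take $D$ independent uniform partitions of the links into
routes and give each block weight $1/D$. The bounded differences
inequality shows that~\eqref{mix} holds almost surely if $D\to\infty$,
however slowly.

Let $x_r$ be the number of transfers on route $r$, and let
$X_\ell=\sum_{r\ni\ell}x_r$. The max-min fair allocation is the unique
feasible one in which every transfer crosses a saturated link where its
rate is maximal~\cite{BG}. Let $y_\ell$ be the largest rate of a
transfer on $\ell$ if this link is saturated, and $y_\ell=\infty$
otherwise. For a set $v$ of links, put $y_v=\min_{\ell\in v}y_\ell$.
Each transfer on route $r$ then has rate $y_r$, and
\[
 y_\ell\geq1/X_\ell .
\]
A route with $y_r=\infty$ is empty, and we set $y_rx_r=0$ in that case.
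The unused capacity of link $\ell$ is
\[
 I_\ell=1-\sum_{r\ni\ell}y_rx_r .
\]
The Markov process $(x_r)$ is ergodic. By Little's law, the stationary
mean transfer time, averaged over all transfers, is
$\bar T=(\rho N)^{-1}\sum_\ell\EE X_\ell$. We write
\[
 \eps=1-\rho,\qquad h=\log(1/\eps),\qquad K_*=\eps^{-(2-2/L)} .
\]

\begin{theo}\label{t.main}
For each $L\geq3$ there are positive constants $c_L$ and $\eps_L$ with
the following property. For every well mixed sequence of networks,
every $\eps<\eps_L$ and all sufficiently large $N$, the mean transfer
time under max-min fairness satisfies
\[
 h^{-c_L}K_*\;\leq\;\bar T\;\leq\;h^{c_L}K_* .
\]
\end{theo}

Under balanced fairness, with unit capacities and unit mean sizes, the
mean transfer time on a route is at most the sum of $1/(1-\rho_\ell)$
over its links~\cite{BP}. Here this is $L/\eps$. In the regime of
Theorem~\ref{t.main}, max-min fairness is therefore slower by a factor
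of at least $L^{-1}h^{-c_L}\eps^{-(1-2/L)}$.

\begin{remark}
The following heuristic, which is not used in the proof, explains the
exponent. Suppose that links carry about $K$ transfers and that a
fraction $f$ of them are unsaturated. An unsaturated link behaves like
an infinite server queue, so its throughput fluctuates by about
$K^{-1/2}$. The mean unused capacity is $\eps$, whence
$fK^{-1/2}\approx\eps$. A transfer can take up spare capacity only if
its other $L-1$ links have some too. Such transfers form a fraction
$f^{L-1}$ of the traffic on a link, and they absorb the fluctuations
once $f^{L-1}\approx K^{-1/2}$. These two relations give
$f\approx\eps^{1/L}$ and $K\approx K_*$.
\end{remark}

\section{Ergodicity and a priori estimates}\label{s.prior}

The following conventions hold from now on.
\begin{itemize}
\item $\eps$ is small enough, depending on $L$, and then $N$ is large
enough. The positive constants $c,C$ depend only on $L$.
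\item $o(1)$ refers to $N\to\infty$ with $\eps$ fixed, while $a\ll b$
means that $a/b\to0$ as $\eps\to0$.
\item $\av f=N^{-1}\sum_\ell f_\ell$, and $\av{f;\A}$ is the same sum
restricted to $\ell\in\A$. For a function of a link and a route,
$\avv f=N^{-1}\sum_\ell\sum_{r\ni\ell}f(\ell,r)$.
\item A quantity is \emph{negligible} if it is at most
$e^{-ch^2}+o(1)$. A family $(f_\ell)$ is negligible if $\av{|f|}$ is.
Multiplication by a fixed power of $1/\eps$ preserves this property.
\item $F_t(x)$ is the fraction of links with $X_\ell(t)\leq x$.
\end{itemize}

\subsection{Exponential moments}

For $0<\beta\leq\eps/2$, the drift of $e^{\beta X_\ell}$ is
\begin{equation}\label{drift}
 (1-e^{-\beta})e^{\beta X_\ell}(\rho e^\beta-1+I_\ell)
 \leq(1-e^{-\beta})e^{\beta X_\ell}(I_\ell-\eps/3).
\end{equation}

\begin{lemma}\label{l.mom}
In every state and for every $k>0$,
\begin{equation}\label{high}
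 \av{Ie^{\beta X};X\geq k}\leq\frac{L}{\beta k}\av{e^{\beta X}} .
\end{equation}
In stationarity, $\EE\av{e^{\eps X/2}}\leq e^{C/\eps}$.
\end{lemma}

\begin{proof}
For a nonempty route let $Z_r=\max_{\ell\in r}X_\ell$, so that
$y_r\geq1/Z_r$. If $X_\ell\geq k$, then
\[
 I_\ell e^{\beta X_\ell}
 \leq\sum_{r\ni\ell}x_r\frac{Z_r-X_\ell}{kZ_r}e^{\beta X_\ell}
 \leq\frac1{\beta k}\sum_{r\ni\ell}x_r\frac{e^{\beta Z_r}}{Z_r}.
\]
Sum over $\ell$ and charge each route to a link attaining $Z_r$. This
gives~\eqref{high}. With $\beta=\eps/2$ and $k=12L/\eps^2$, the drift
of $\av{e^{\beta X}}$ is at most
$(1-e^{-\beta})(e^{\beta k}-\frac\eps6\av{e^{\beta X}})$. Foster's
criterion gives ergodicity and the moment bound.
\end{proof}

\subsection{Typical trajectories}

Consider the stationary process on $\J=[-\eps^{-6},\eps^{-6}]$. We
measure congestion by
\[
 \Lambda(t)=\alpha^{-1}\log\av{e^{\alpha X(t)}},\qquad
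 \alpha=\eps/(3000L).
\]
Thus $\av X\leq\Lambda$ and $1-F_t(x)\leq e^{-\alpha(x-\Lambda(t))}$.
Let $\lambda=\rho\bar w$. For every set $r$ of $L$ links define $M_r$
by the first equation below, and put $M_\ell=\sum_{r\ni\ell}M_r$:
\begin{equation}\label{dyn}
 dx_r=(\lambda-y_rx_r)\,dt+dM_r,\qquad
 dX_\ell=(I_\ell-\eps)\,dt+dM_\ell .
\end{equation}
Then $M_\ell$ and $M_r(t)-\rho(w_r-\bar w)t$ are martingales.

A \emph{labeling} $\chi$ gives each link one of
$2^{\lceil\eps^{-5}\rceil}$ labels. Let $H(\chi)$ be the Shannon
entropy of the label of a uniformly chosen link. An object indexed by
pairs $\ell\in r$ is \emph{determined by $\chi$} if it depends only on
the label of $\ell$ and the multiset of labels of $r$.

\begin{lemma}\label{l.good}
With probability at least $1-\eps^4$, the following hold on $\J$, with
uniform $o(1)$ terms.
\begin{enumerate}
\item[(i)] $\Lambda\leq C\eps^{-2}$, and there are at most
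$5N\eps^{-6}$ jumps.
\item[(ii)] For $s<t$,
$|M_\ell(t)-M_\ell(s)|\leq h^2\sqrt{1+t-s}+\omega_\ell$, where
$(\omega_\ell)$ is negligible.
\item[(iii)] Let $\psi(k,t)$ be any function, Lipschitz in $t$, with
$|\psi|+|\partial_t\psi|\leq e^{\alpha k}$. Up to $o(1)$, the increments
of $\av{\psi(X(t),t)}$ are the integrals of
\[
 \av{\partial_t\psi+\rho\Delta\psi+(I-\eps)\nabla\psi},
\]
where $\nabla\psi(k)=\psi(k)-\psi(k-1)$ and
$\Delta\psi(k)=\nabla\psi(k+1)-\nabla\psi(k)$.
\item[(iv)] For every labeling $\chi$, every family of possibly empty
intervals $J(\ell,r)\subset\J$ determined by $\chi$, and every
$\theta\in[\eps^2,1]$,
\[
 \Bigl|\avv{\textstyle\int_JdM_r}\Bigr|\leq
 \theta\,\avv{\textstyle\int_J(\lambda+y_rx_r)\,ds}
 +2LH(\chi)/\theta+o(1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Only arrivals increase $\av{e^{\alpha X}}$, so
$\EE\sup_\J\av{e^{\alpha X}}\leq(1+2\eps^{-6})\EE\av{e^{\alpha X}}$.
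Apply Lemma~\ref{l.mom} and Markov's inequality. The total jump rate is
at most $2N$.

(ii) The martingale $M_\ell$ has jumps $\pm1$, at rate at most $2$. By
the Bernstein inequality for martingales, its oscillation over an
interval of length $n\geq1$ exceeds $x\sqrt n$ with probability at most
$Ce^{-cx}$. Summing over intervals with integer endpoints shows that
the least admissible $\omega_\ell\geq0$ has negligible expectation.
Apply Markov's inequality.

(iii) Let $\mathcal M_k$ be the martingale part of the fraction of
links with $k$ transfers. Its jumps are at most $L/N$, and they occur
at rate at most $2N\av{1;|X-k|\leq1}$. Doob's inequality and
Lemma~\ref{l.mom} give
$\EE\sum_ke^{\alpha k}\sup_\J|\mathcal M_k|\to0$. The error in (iii) is
$\sum_k\int\psi(k,t)\,d\mathcal M_k(t)$, and we integrate by parts.

(iv) By~\eqref{mix}, we may replace $\lambda$ by $\rho w_r$, both in
the inequality and in the definition of $M_r$, at a cost $o(1)$. Fix
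$\chi$, $J$ and $\theta$, and let
$f_r(s)=\sum_{\ell\in r}\ind{s\in J(\ell,r)}\leq L$. As
$e^x\leq1+x+x^2$ for $|x|\leq1$, the processes
\[
 \exp\Bigl(\pm\frac\theta L\sum_r\int f_r\,dM_r
 -\frac{\theta^2}L\sum_r\int f_r(\rho w_r+y_rx_r)\,ds\Bigr)
\]
are supermartingales. The inequality with additive term
$L(H(\chi)+N^{-1/2})/\theta$ therefore fails with probability at most
$2e^{-NH(\chi)-\sqrt N}$. At most $e^{NH}$ labelings share a given
empirical distribution of entropy $H$. There are only polynomially many
(in $N$) empirical distributions, relevant dyadic values of $\theta$,
and choices of endpoints in $N^{-1}\mathbb Z$. A union bound covers all
of these. Finally, with probability $1-o(1)$ no interval of length
$1/N$ contains $\sqrt N$ jumps. The number of distinct endpoints is
bounded in $N$, so rounding them costs $o(1)$.
\end{proof}

From now on we fix a trajectory satisfying Lemma~\ref{l.good}. Since
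the lemma is uniform, test functions, labelings and times may depend on
the whole trajectory.

\subsection{Peaks of congestion}

Choose $t^*$ maximizing $\Lambda(t)-\eps|t|/(2h^7)$ over $\J$, to
within $1/(2\eps)$. With $\Lambda_0=\Lambda(t^*)+1/\eps$, we have
\begin{equation}\label{peak}
 \Lambda(0)+\frac{\eps|t^*|}{2h^7}\leq\Lambda_0,\qquad
 \Lambda\leq\Lambda_0\ \text{ on }\
 \W=[t^*-h^7\eps^{-2},\,t^*+h^7\eps^{-2}].
\end{equation}
The rest of the proof uses the scales
\[
 R_0=h^6/\eps,\qquad R=h^2R_0,\qquad K=\Lambda_0+R_0,\qquad
 T=h^2K,\qquad\sigma=h^4\sqrt K .
\]
Here $K$ bounds almost all occupancies on $\W$, $T$ is a time after
which the past is forgotten, and $\sigma$ bounds the noise at one link
during that time. Note that $R_0\leq K\leq C\eps^{-2}$ and
$\eps K\ll\sigma\leq Ch^4/\eps$. Moreover,
\begin{equation}\label{slow}
 \avv{x_r\ind{y_r<1/K}}\leq L\av{X;X>K}
 \quad\text{is negligible on }\W .
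\end{equation}

\begin{theo}\label{t.path}
On every trajectory satisfying Lemma~\ref{l.good},
\[
 h^{-30L}K_*\leq K\leq h^{30}K_* ,
\]
and $\av{X(t_1)}\geq K-CR_0$ for some
$t_1\in[t^*-h\eps^{-2},t^*]$.
\end{theo}

This is proved in Section~\ref{s.ht}. We first deduce the main result.

\begin{proof}[Proof of Theorem~\ref{t.main}]
On the event of Lemma~\ref{l.good},
$\av{X(0)}\leq\Lambda_0\leq h^{30}K_*$. Lemma~\ref{l.mom} gives
$\EE\av X^2\leq C\eps^{-4}$, so the complementary event contributes at
most $C$ to $\EE\av{X(0)}$. This proves the upper bound.

By Lemma~\ref{l.good}(iii), $\av X$ decreases at speed at most $\eps$,
up to $o(1)$. Since $R_0\ll K$, it stays above $K/2$ on
$[t_1,t_1+K/(4\eps)]$. By~\eqref{peak}, this interval lies in
$[-\tau,\tau]$ for the deterministic time $\tau=h^{38}K_*/\eps$.
Stationarity gives
$2\tau\,\EE\av X\geq c\,(h^{-30L}K_*)^2/\eps$, which is the lower
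bound.
\end{proof}

A peak can occur only if some highly occupied links waste capacity.

\begin{lemma}\label{l.peak}
If $\Lambda_0\geq R_0$, there is a time $t_1\in[t^*-h\eps^{-2},t^*]$ at
which $\av{I;X\geq K-2R_0}>\eps/h$.
\end{lemma}

\begin{proof}
Fix $t$ in this interval. Let $\phi(\ell,r)\in\{0,1\}$ be determined by
a labeling $\chi$, and put $dY_r=dM_r-\frac12(\lambda+y_rx_r)\,ds$. For
$\kappa\geq1$,
\[
 dx_r\leq\Bigl(\frac{3\lambda}2-\frac{x_r}{2\kappa}
 +x_r\ind{y_r<1/\kappa}\Bigr)ds+dY_r .
\]
Integrate over $(t-u,t]$ against $e^{-(t-s)/2\kappa}$, which is an
average of indicators of intervals. Lemma~\ref{l.good}(iv) gives
\begin{equation}\label{dom}
 \avv{\phi\,x_r(t)}\leq3\kappa\avv{\lambda\phi}+4LH(\chi)+\delta_\kappa .
\end{equation}
For $(\kappa,u)=(K,T)$ the error $\delta_\kappa$ is negligible,
by~\eqref{slow}. For $(\kappa,u)=(\eps^{-3},\eps^{-5})$ it is at most
$e^{-c/\eps^2}$, by Lemma~\ref{l.good}(i).

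Let $k_j=\Lambda_0+j/\alpha$, $j_0=\lceil\log6L\rceil$ and
$\bar k=24L/(\alpha\eps)$. Consider $j\geq j_0$ with $k=k_j\leq\bar k$,
so that $j\leq C/\eps$. Let $\beta_j=1-F_t(k)\leq e^{-j}$, and let
$\mathcal D_j$ be the set of unsaturated links with
$k_{j+1}<X_\ell\leq k_{j+2}$. Let $\phi_x(\ell,r)$ indicate that
$\ell\in\mathcal D_j$ and that another link of $r$ carries more than
$x$ transfers. For $\ell\in\mathcal D_j$ we have
$y_r=y_{r\setminus\ell}$, hence
$ky_r\geq1-\int_k^\infty\phi_x\,kx^{-2}dx$. Summing over the transfers
on $\ell$,
\[
 kI_\ell\leq-\frac1\alpha
 +\int_k^\infty\sum_{r\ni\ell}\phi_xx_r\,\frac{k\,dx}{x^2}.
\]
Apply~\eqref{dom} with $\kappa=K\leq2k$ if $j\leq3h$, and with
$\kappa=\eps^{-3}$ otherwise. In both cases $3L\kappa e^{-j}\leq k$ and
$\delta_\kappa\leq\eps^5e^{-j}$. Since
$\avv{\lambda\phi_x}\leq L\av{1;\mathcal D_j}e^{-\alpha(x-\Lambda_0)}$,
the first term of~\eqref{dom} is cancelled by the term $-1/\alpha$.
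The labeling records membership of two sets, each containing a fraction
at most $\beta_j$ of the links. Using
$\beta\log(e/\beta)\leq\beta\log(1/b)+b$ with $b=\eps^5e^{-j}$, we get
$H\leq2(\alpha k\beta_j+\eps^5e^{-j})$. Therefore
\[
 \av{I;\mathcal D_j}\leq8L\alpha\beta_j+\eps^4e^{-j}.
\]

Let $\Psi=\av{e^{\alpha(X-\Lambda_0)}}\leq1$, and note that
$\sum_je^j\beta_j\leq2\Psi$. By the choice of $\alpha$, the sets
$\mathcal D_j$ contribute at most $\eps\Psi/24+C\eps^3$ to
$\av{Ie^{\alpha(X-\Lambda_0)}}$. Links with $X\geq\bar k$ contribute at
most $\eps\Psi/24$, by~\eqref{high}. Links with
$X<K-2R_0=\Lambda_0-R_0$ contribute a negligible amount. If the lemma
were false, the remaining links would contribute at most $C\eps/h$.
By~\eqref{drift}, the drift of $\Psi$ would then be at most
$(1-e^{-\alpha})\eps(C/h-\Psi/4)$ during a time $h\eps^{-2}$.
Lemma~\ref{l.good}(iii) would give $\Psi(t^*)\leq C/h$, whereas
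$\Psi(t^*)=e^{-\alpha/\eps}$ is a positive constant.
\end{proof}

\section{Mean field analysis of large networks}\label{s.mf}

\subsection{Fluid equations with truncated rates}

Let $\eta:\W\to[1/K,2]$ be measurable. For a link or a set of links,
write
\[
 \hat y=\min\bigl(\eta,\max(y,1/K)\bigr).
\]
Starting from $u_r=\lambda K$ and $q_r=0$ at the left end of $\W$, solve
\[
 \dot u_r=\lambda-\hat y_ru_r,\qquad
 \dot q_r=\gamma_r-\hat y_rq_r,\qquad\text{where }
 \gamma_r=(y_r-\eta)^+x_r .
\]
Thus $u_r$ is a fluid population served at the truncated rate, and
$q_r$ is the deficit caused by service above rate $\eta$. We have
$u_r\leq\lambda K$ and $Q_\ell:=\sum_{r\ni\ell}q_r\leq K$. All times
considered below lie in $\W$, at distance more than $10T$ from its ends.

By~\eqref{slow}, $y_rx_r=\hat y_rx_r+\gamma_r$ up to terms whose sums
over $r\ni\ell$ form a negligible family. We omit such terms from the
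equations and include them in the error terms of the conclusions. The
discrepancy $m_r=x_r+q_r-u_r$ then satisfies
$dm_r=-\hat y_rm_r\,dt+dM_r$. Put
\[
 \xi_\ell=\sum_{r\ni\ell}m_r,\qquad
 \nu_\ell=\sum_{r\ni\ell}(\hat y_r-1/K)m_r .
\]
Since $d\xi_\ell=-(\xi_\ell/K+\nu_\ell)\,dt+dM_\ell$,
Lemma~\ref{l.good}(ii) gives, up to a negligible family,
\begin{equation}\label{xi}
 |\xi_\ell(t)|\leq\sigma+\int_{t-T}^te^{-(t-s)/K}|\nu_\ell(s)|\,ds .
\end{equation}

The next lemma takes the place of an independence assumption.

\begin{lemma}\label{l.samp}
Let $B\geq\int_{t-T}^t\eta$ and $\theta\in[\eps,1]$. Let $\phi(\ell,r)$
be an average of $\{0,1\}$-valued functions, each determined by a
labeling with at most four labels. Then, at time $t$,
\[
 \Bigl|\sum_{r\ni\ell}\phi\,m_r\Bigr|\leq
 \theta\sum_{r\ni\ell}\phi\,u_r+\iota_\ell,\qquad
 \text{with }\iota_\ell\geq0\text{ and }\av\iota\leq Ch^2B/\theta .
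\]
\end{lemma}

\begin{proof}
We may restrict $\phi$ to the links where $\sum\phi m_r$ exceeds
$\theta\sum\phi u_r$, or to those where it is below
$-\theta\sum\phi u_r$. It therefore suffices to prove
$|\avv{\phi m}|\leq\theta\avv{\phi u}+Ch^2B/\theta$ for an indicator
$\phi$ determined by eight labels. Let $\theta'=\theta/(10h^2)$ and
\[
 \Pi_0(s)=\exp\Bigl(-\int_s^t\hat y_r\Bigr),\qquad
 \Pi_\pm=\Pi_0^{\,1\pm\theta'} .
\]

Take an auxiliary Poisson process of points $(s_i,b_i)$, $i\leq n$, with
intensity $1\pm\theta'$ on $\{(s,b):t-T<s\leq t,\ 0<b<\eta(s)\}$. Then
$\Pi_\pm(s)$ is the probability that $s$ comes after every $s_i$ with
$b_i<\hat y_r(s_i)$. Append the $n$ bits $\ind{b_i<\hat y_\ell(s_i)}$
to the label of each link $\ell$. The set of such times $s\in(t-T,t]$
is an interval determined by the new labeling. This labeling has
entropy at most $(n+3)\log2$, and $\EE n\leq2B$. The event
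$n>\eps^{-4}$ has negligible probability. It contributes a negligible
amount, since Lemma~\ref{l.good}(i) bounds the total variation of the
$M_r$. Averaging Lemma~\ref{l.good}(iv) over the auxiliary process, we
find
\[
 \pm\avv{\phi\textstyle\int_{t-T}^t\Pi_\pm\,dY^\pm_r}\geq-CB/\theta',
 \qquad dY_r^\pm=dM_r\pm\theta'(\lambda+y_rx_r)\,ds .
\]

Now $dx_r=[(1\mp\theta')\lambda-(1\pm\theta')(\hat y_rx_r+\gamma_r)]\,ds
+dY_r^\pm$. Up to negligible terms,
\[
 x_r(t)=\int_{t-T}^t\Pi_\pm
 \bigl[(1\mp\theta')\lambda-(1\pm\theta')\gamma_r\bigr]ds
 +\int_{t-T}^t\Pi_\pm\,dY_r^\pm ,
\]
while $u_r(t)=\int_{t-T}^t\Pi_0\lambda$ and
$q_r(t)=\int_{t-T}^t\Pi_0\gamma_r$. We have
$\Pi_+\leq\Pi_0\leq\Pi_-$. Distinguishing whether
$\int_s^t\hat y_r\leq h^2$ or not, we also have
$|\Pi_\pm-\Pi_0|\leq\frac\theta5\Pi_0+e^{-h^2/2}$. Hence
\begin{align*}
 (1+\theta')\avv{\phi(x+q)}&\geq
  (1-\theta')(1-\theta/5)\avv{\phi u}-CB/\theta',\\
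 (1-\theta')\avv{\phi(x+q)}&\leq
  (1+\theta')(1+\theta/5)\avv{\phi u}+CB/\theta',
\end{align*}
and the lemma follows.
\end{proof}

\subsection{The probe link}

The \emph{probe} is a virtual link which limits its transfers to rate
$\eta$ and has no effect on the network. For each set $v$ of $L-1$
links it carries a fluid population $g_v$, which starts at $\lambda K$
and solves $\dot g_v=\lambda-\hat y_vg_v$. Its occupancy, and its
throughput under a rate limit $y$, are
\[
 G=\sum_vg_v,\qquad
 S(y)=\sum_vg_v\min\bigl(y,\max(y_v,1/K)\bigr).
\]
Let $\rho_N=\lambda\binom N{L-1}=\rho+o(1)$, so that $G\leq\rho_NK$.
Choose a time $t_0$ and a speed $\vartheta\in[1/K,1]$, which may be a
Lipschitz function of $G$. Set $\eta=1/K$ before $t_0$. From $t_0$ on,
define $\eta$ by
\begin{equation}\label{probe}
 S(\eta)+\eta=\rho_N+\vartheta,\qquad\text{so that}\qquad
 \dot G=\eta-\vartheta,\quad G(t_0)=\rho_NK .
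\end{equation}
The solution $\eta$ is unique, lies in $[1/K,2]$, and is Lipschitz in
$(g_v)$ between jumps of the network. The probe is thus well defined,
and $\eta$ is right-continuous.

Since $\hat y_{v\cup\ell}\leq\hat y_v$, we have $u_{v\cup\ell}\geq g_v$.
The excess of link $\ell$ over the probe is
\[
 P_\ell=\sum_{v\not\ni\ell}(u_{v\cup\ell}-g_v).
\]
Sets $v$ containing a given link contribute $o(1)$ to $G$ and $S$, and
we omit these terms as well. Then $X_\ell=G+P_\ell-Q_\ell+\xi_\ell$. The
main point is that a link cannot keep both a large excess and a large
deficit.

\begin{prop}\label{p.probe}
Let $t\geq t_0$ and $\sigma\leq a\leq R$. Suppose that
$\int_{t-3T}^t\eta\leq B$, and that $K-G\leq R$ and $K\vartheta\leq a$
at the times of $[t-3T,t]$ from $t_0$ on. There are numbers
$E_\ell\geq0$, with $\av E\leq Ch^3B^2R/a$, such that at time $t$:
\begin{enumerate}
\item[(a)] $|X_\ell-G-P_\ell+Q_\ell|\leq2a+E_\ell$.
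\item[(b)] $\min(P_\ell,Q_\ell)\leq8a+E_\ell$. The term $8a$ can be
dropped if $|X_\ell-G|>8a$ throughout $[\max(t_0,t-T),t]$.
\item[(c)] If $y_\ell<\eta$, then
$S(\eta)-S(\hat y_\ell)+\sum_{r\ni\ell}\hat y_rq_r
 \leq\hat y_\ell(2P_\ell+5a+E_\ell)$.
\item[(d)] $I_\ell\leq\eta\,(Q_\ell+6a+E_\ell)$.
\end{enumerate}
\end{prop}

\begin{proof}
We mostly drop the index $\ell$; sums are over $r\ni\ell$. Let
$\theta=a/R$, $U=\sum u_r=G+P$ and $V=\sum(\hat y_r-1/K)u_r$. For each
of the $O(h)$ relevant values $b=2^j/K$, apply Lemma~\ref{l.samp} to
\[
 \phi=\ind{b/2<\hat y_\ell\leq b}\;\frac1b\int_{1/K}^b\ind{\hat y_r>y}\,dy .
\]
At each time of $[t-2T,t]$ this gives
\begin{equation}\label{nu}
 |\nu|\leq\theta V+\hat y_\ell\,\iota,\qquad
 \iota\geq1,\quad\av\iota\leq Ch^3B/\theta .
\end{equation}
The quantity $\rho K-U$ lies in $[0,R]$ and has derivative
$V-(\rho K-U)/K$. So the term $\theta V$ contributes at most
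$\theta R=a$ to~\eqref{xi}. On $[t-T,t]$ we obtain
\[
 |\xi|\leq2a+\bar\iota,\qquad
 \bar\iota(s)=\int_{s-T}^s\eta\iota,\qquad
 \av{\bar\iota}\leq Ch^3B^2/\theta ,
\]
which proves (a).

Write $S=S(\eta)$. Then $S\leq1+a/K$, $|S-1|\leq2a/K+\eta$ and
$S-G/K\leq2R/K$. The definitions give
\[
 \dot P=S-\sum\hat y_ru_r,\qquad
 \dot Q=1-I-\sum\hat y_ru_r-\xi/K-\nu .
\]
Put $P'=\dot P+P/K$ and $Q'=\dot Q+Q/K$. The first equation shows that
$V\leq2R/K-P'$. Subtracting the two equations and using~\eqref{nu},
\begin{equation}\label{key}
 \bigl|P'-Q'-I-(P-Q)/K\bigr|\leq\Omega-\theta P',\qquad
 \Omega=(6a+\bar\iota)/K+2\eta\iota .
\end{equation}
There are two cases.
\begin{itemize}
\item If $y_\ell\geq\eta$, then $\hat y_{v\cup\ell}=\hat y_v$, so
$P'\leq0$. By~\eqref{key}, $Q'\leq\Omega-I-(P-Q)/K$.
\item If $y_\ell<\eta$, then $I=0$ and $\gamma_r=0$ for $r\ni\ell$, so
$Q'\leq0$. By~\eqref{key}, $(1+\theta)P'\leq\Omega-(Q-P)/K$.
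\end{itemize}
In both cases $W=\min(P,Q)$ satisfies, almost everywhere,
\[
 \dot W+\frac WK\leq\Bigl(\Omega-\frac{|P-Q|}K\Bigr)^+
 \leq\frac{(8a-|X-G|)^++2\bar\iota}K+2\eta\iota .
\]
Integrate from $\max(t_0,t-T)$, using $W\leq K$ and $W(t_0)=0$. This
proves (b). A link with $I>0$ falls under the first case, which gives
$I\leq\Omega-\dot Q\leq\Omega+\eta Q$. This is (d).

Finally, if $y_\ell<\eta$, the link is saturated and
\[
 1\leq\sum\hat y_rx_r=\sum\hat y_ru_r-\sum\hat y_rq_r+\xi/K+\nu .
\]
Here $\sum\hat y_ru_r\leq S(\hat y_\ell)+\hat y_\ell P$ and
$V\leq2R/K+\hat y_\ell P$. Combining these with~\eqref{nu}, the bound on
$\xi$ and $S\leq1+a/K$ proves (c).
\end{proof}

\subsection{Two test functions}

We use the heat kernel to control the distribution of occupancies. Let
$\Gamma_\tau(x)=\tau^{-1/2}e^{-x^2/4\tau}$. Then
$\partial_\tau\Gamma_\tau=\Gamma_\tau''$ and
$|\Gamma_\tau^{(j)}|\leq C\tau^{-(j+1)/2}$ for $j\leq3$. Given $w\geq1$
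and a final time $t$, put $\tau=w^2+\rho(t-s)$.

For $\psi(k,s)=\Gamma_\tau(k-x)$, Taylor's formula shows that the
integrand in Lemma~\ref{l.good}(iii) is at most
\begin{equation}\label{heat1}
 C\bigl(\tau^{-2}+(\av I+\eps)/\tau\bigr).
\end{equation}
For $\psi(k,s)=\Gamma_\tau((k-b(s))^+)$, where
$-\eps\leq\dot b\leq2$, it is at least
\begin{equation}\label{heat2}
 -C\bigl(\tau^{-2}+\eps\tau^{-3/2}+\av{I;X>b}/\tau\bigr).
\end{equation}
Indeed, $f(x)=\Gamma_\tau(x^+)$ is $C^1$ and nonincreasing. It satisfies
$f''\geq\partial_\tau f$ almost everywhere, and $\partial_\tau f$ is
$C\tau^{-2}$-Lipschitz. Hence
$\Delta f\geq\partial_\tau f-C\tau^{-2}$. The transport term
$-(\eps+\dot b)f'$ is nonnegative, and replacing $\eps f'$ by
$\eps\nabla f$ costs $C\eps\tau^{-3/2}$.

\section{Heavy traffic bounds}\label{s.ht}

We now prove Theorem~\ref{t.path}.

\subsection{Upper bound}

Suppose that $K>h^{30}K_*$. We show that highly occupied links waste
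too little capacity to sustain a peak. Take $t_1$ from
Lemma~\ref{l.peak}, and start the probe at $t_0=t_1-8R_0/\eps$ with
$\vartheta=\eps/2$. Then $K-G\leq R$ up to time $t_1$. Put
\[
 a=\sigma,\qquad z=h\sigma,\qquad b=G-2z .
\]
Since $K_*\geq\eps^{-4/3}$, the assumption on $K$ gives $R\ll K$ and
\begin{equation}\label{up}
 \Bigl(\frac zK\Bigr)^{\frac L{L-1}}+\frac{h^7R}{aK}\ll\frac\eps{h^5},
 \qquad\frac{h^7R}{a^2}\ll\frac zR,\qquad
 \frac{R^{L-1}}{z^{L-2}}\ll K .
\end{equation}
We claim that, on $[t_0,t_1]$,
\begin{equation}\label{boot}
 \eta\leq2/K\qquad\text{and}\qquad\av{I;X>b}\leq\eps h^{-5}.
\end{equation}
The first bound gives $\dot G\leq-\eps/4$, hence $b(t_1)<K-2R_0$. The
second then contradicts Lemma~\ref{l.peak}.

To prove the claim, assume that it holds on $[t_0,t)$. By
right-continuity, it suffices to show that $\eta<2/K$ and
$\av{I;X>b-z}\ll\eps h^{-5}$ at time $t$. Proposition~\ref{p.probe}
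applies with $B=6h^2$, so $\av E\leq Ch^7R/a$. Also $g_v$ and $u_r$ are
at least $\lambda K/2$.

\medskip\noindent\emph{Step 1: enough links lie near or below the
probe.} Use the test function of~\eqref{heat2} on $[t_0,t]$, with
$\eps^{-2/3}\leq w\leq h^3/\eps$. Since $b(t_0)\geq\Lambda_0+R_0/2$, at
least half of the links start below $b$. The initial value of
$\av\psi$ is thus at least $c\eps h^{-3}$. By~\eqref{heat2}, it
decreases by at most $C(w^{-2}+\eps/w+\eps h^{-4})\ll\eps h^{-3}$. Its
final value is at most $w^{-1}(F_t(b+hw)+e^{-h^2/4})$. Therefore
$F_t(b+x)\geq c\min(1,\eps xh^{-4})$ for $x\geq h\eps^{-2/3}$. In
particular,
\begin{equation}\label{mass}
 F_t(b+x)\geq cx/R\qquad(z\leq x\leq R).
\end{equation}

\medskip\noindent\emph{Step 2: the rate limit stays small.} For
$j\geq0$ with $z_j=2^jz\leq R$, let
\[
 \A_j=\{\ell:X_\ell\leq b+z_j,\ E_\ell\leq a\},\qquad
 \eta_j=\min\Bigl(2/K,\ \min_{\ell\in\A_j}\hat y_\ell\Bigr).
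\]
By~\eqref{mass} and~\eqref{up}, $\A_j$ contains a fraction at least
$cz_j/R$ of the links. Counting the sets $v\subset\A_j$, we get
\begin{equation}\label{slope}
 S(\eta)-S(y)\geq cK(z_j/R)^{L-1}(\eta_j-y)
 \qquad(1/K\leq y\leq\eta_j).
\end{equation}

By parts (a) and (b) of Proposition~\ref{p.probe}, $P_\ell\leq Cz_j$ on
$\A_j$. On $\A_0$ they give $Q_\ell\geq z-3a$ and $P_\ell\leq9a$. If a
link of $\A_0$ has $y_\ell<\eta$, then (c) gives
$Q_\ell/K\leq24a\hat y_\ell$, so $\hat y_\ell>2/K$. Hence
$\eta_0=\min(2/K,\eta)$.

If $\eta_{j+1}<\eta_j$, apply (c) and~\eqref{slope} to a link attaining
$\eta_{j+1}$. This yields
\[
 \eta_j-\eta_{j+1}\leq CK^{-2}R^{L-1}z_j^{2-L}.
\]
As $L\geq3$, these bounds decrease geometrically. By~\eqref{up}, their
sum is $\ll1/K$. For the last index $j$, inequality~\eqref{slope} with
$y=1/K$ gives $cK(\eta_j-1/K)\leq2R/K$. Altogether $\eta_0<2/K$, that
is, $\eta<2/K$.

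\medskip\noindent\emph{Step 3: little capacity is wasted.} Let $f$ be
the fraction of unsaturated links. Consider such a link with
$X_\ell>b-z$. By (a), (b) and (d),
\[
 Q_\ell\leq4z+2E_\ell,\qquad KI_\ell\leq C(z+E_\ell).
\]
Routes made of unsaturated links are empty. Apply Lemma~\ref{l.samp} to
their indicator, with $\theta=1/2$. For the link considered we obtain
\[
 cKf^{L-1}\leq4z+E'_\ell,\qquad\text{where }
 E'_\ell\geq E_\ell\text{ and }\av{E'}\leq Ch^7R/a .
\]
So either $f\leq C(z/K)^{1/(L-1)}$, or every such link has
$E'_\ell\geq z$. In both cases
\[
 \av{I;X>b-z}\leq C(z/K)^{L/(L-1)}+C\av{E'}/K\ll\eps h^{-5}.
\]
This proves~\eqref{boot}, and hence $K\leq h^{30}K_*$.

\subsection{The occupancy distribution near a peak}

The next two lemmas make no assumption on $K$. The first one contains
the last assertion of Theorem~\ref{t.path}.

\begin{lemma}\label{l.conc}
At some time $t_1\in[t^*-h\eps^{-2},t^*]$,
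\[
 \av X\geq K-CR_0\qquad\text{and}\qquad
 F_{t_1}(K-17R_0)^{L-1}\leq CR_0/K .
\]
\end{lemma}

\begin{proof}
This is trivial if $\Lambda_0<R_0$. Otherwise, take $t_1$ from
Lemma~\ref{l.peak} and use the fluid equations with $\eta\equiv1/K$.
Then $u_r=\lambda K$ and $\nu=0$. By~\eqref{xi},
$|Q_\ell+X_\ell-\rho K|\leq\sigma$ up to a negligible family. Let
\[
 \varphi_v=\min\bigl(1,(Ky_v-1)^+\bigr),\qquad
 Z=\lambda K\sum_v\varphi_v .
\]
Lemma~\ref{l.samp} gives
\[
 \frac Z2-\iota_\ell\leq\sum_{r\ni\ell}\varphi_{r\setminus\ell}(x_r+q_r)
 \leq\frac{3Z}2+\iota_\ell,\qquad\av\iota\leq Ch^4 .
\]
We absorb negligible families into $\iota$. An unsaturated link
satisfies $K(1-I_\ell)\geq X_\ell+Z/2-Q_\ell-\iota_\ell$, and so
\[
 KI_\ell\leq2(K-X_\ell)+\sigma-Z/2+\iota_\ell .
\]
If $Z\geq10R_0$, this gives
$\av{I;X\geq K-2R_0}\leq Ch^4/K\ll\eps/h$, a contradiction. Hence
$Z<10R_0$.

Call a link fast if $y_\ell\geq2/K$, and slow otherwise. The fraction
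$f$ of fast links satisfies $\rho Kf^{L-1}\leq Z+o(1)$. A slow link is
saturated, and its routes have
$Ky_r\leq1+\varphi_{r\setminus\ell}$. It therefore satisfies
$K-X_\ell\leq15R_0+\iota_\ell$. The fraction of links with
$\iota_\ell\geq2R_0$ is at most $\eps\leq CR_0/K$. The bound on
$F_{t_1}$ follows.

Routes containing a slow link contribute at most
$L\av{Q;\text{slow}}\leq CR_0$ to $\av Q=\avv q$. The other routes have
$\varphi=1$ and contribute at most $3Z/2+\av\iota$. Thus
$\av Q\leq CR_0$, which gives the bound on $\av X$.
\end{proof}

\begin{lemma}\label{l.quiet}
Let $\mu=h^8\eps$. There is a time
$t_0\in[t_1+\eps^{-2},t_1+2\eps^{-2}]$ such that $F=F_{t_0}$ and
$\Phi(x)=\av{(x-X(t_0))^+}$ satisfy
\begin{gather}
 F(K-18R_0)^{L-1}\leq CR_0/K,\qquad
 R_0/2\leq\Phi(\rho K)\leq\Phi(K)\leq CR_0,\label{q1}\\
 F(x)^2\leq\mu\Phi(x)\quad\text{whenever }\Phi(x)\geq h^8,\label{q2}\\
 \int_{t_0}^{t_0+s}\av I\leq\mu s\qquad(1\leq s\leq\eps^{-2}).\label{q3}
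\end{gather}
\end{lemma}

\begin{proof}
By~\eqref{dyn} and Lemma~\ref{l.good}(ii), on $[t_1,t_1+3\eps^{-2}]$ we
have $X_\ell\geq X_\ell(t_1)-R_0/2-\omega_\ell$. Together with
Lemma~\ref{l.conc} and $\Lambda\leq K-R_0$, this gives~\eqref{q1} for
any choice of $t_0$. Also, $\av X$ increases by at most $CR_0$ on this
interval, so the integral of $\av I$ over it is at most $CR_0$. By
averaging, some $t_0$ satisfies
\[
 \int_{|s|\leq\eps^{-2}}\frac{\av{I(t_0+s)}}{1+|s|}\,ds
 \leq Ch\eps^2R_0=Ch^7\eps .
\]
This implies~\eqref{q3}. Now use~\eqref{heat1} on
$[t_0-\eps^{-2},t_0]$ with $w=\eps^{-1/2}$. We get
$\av{\Gamma_{w^2}(X(t_0)-x)}\leq Ch^7\eps$ for every $x$, and hence
\[
 F(x)-F(x-u)\leq Ch^7\eps(u+w)\qquad(u\geq0).
\]
If $F(x)\geq\mu w$, integration in $u$ gives
$\Phi(x)\geq F(x)^2/\mu$. If $F(x)<\mu w$, then $F(x)^2\leq\mu h^8$.
This proves~\eqref{q2}.
\end{proof}

\subsection{Lower bound}

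Suppose that $K<h^{-30L}K_*$. We lower the probe through the
distribution of Lemma~\ref{l.quiet}, fast enough for that distribution
to remain almost frozen. The deficit $\Phi$ will have to lie on routes
all of whose links are near or below the probe. This forces a bound of
the form $\Phi\leq CKF^L$, which is incompatible with~\eqref{q2} when
$\Phi$ is small.

\medskip\noindent\emph{Step 1: choice of parameters.} Let
$p(x)=\sqrt{\mu\Phi(x)}$, and define $\delta$ and $G_*$ by
\[
 \mu K\delta^{L-2}=1/h,\qquad p(G_*)=\delta .
\]
Then $h^{30}\eps^{1/L}\leq\delta\leq1$ and $G_*<\rho K$. On $[G_*,K]$
we have $h^8\leq\Phi\leq R$ and $p\leq Ch^7$. For $x$ in this range,
let $x'$ solve $\Phi(x')=(1+1/h)\Phi(x)$, and put
\[
 d(x)=\min(R_0,\,x'-x),\qquad
 B(x)=h^3\Bigl(1+\frac{\min(Kp(x)^L,R)}{\Phi(x)}\Bigr).
\]
The function $\Phi$ is convex with derivative $F$, so $d$ is
$1$-Lipschitz. Convexity and~\eqref{q2} also give, at each such $x$,
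\begin{equation}\label{d}
 d\geq\frac p{2h\mu},\qquad
 F(x+d/2)\leq\min\Bigl(2p,\frac{2\Phi}{hd}\Bigr).
\end{equation}
We shall need the inequalities
\begin{equation}\label{num}
 h^{20}\sqrt K\leq d,\qquad h^{20}\mu K\leq\Phi,\qquad
 h^{20}B^2R\leq\Phi d,\qquad h^{20}B\leq\min(d,\Phi).
\end{equation}
The first two follow from $p\geq\delta$. The last follows from the
third, since $d,\Phi\leq R$. For the third, it suffices by~\eqref{d} to
show that $\eps p^{-3}B^2\leq h^{-46}$. We have
$\eps p^{-3}\leq h^{-90}$, which handles the constant term of $B$. If
$p\geq\eps^{1/8}$, then
\[
 \eps p^{-3}(R/\Phi)^2=h^{32}\eps p^{-7}\leq h^{32}\eps^{1/8}.
\]
If $p<\eps^{1/8}$, then
$\eps p^{-3}(Kp^L/\Phi)^2\leq\eps p^{2L-7}\delta^{4-2L}$. For $L=3$
this is at most $\eps\delta^{-3}\leq h^{-90}$. For $L\geq4$ it is at
most $\eps^{L/4+4/L-15/8}\leq\eps^{1/8}$. This proves~\eqref{num}.

Start the probe at the time $t_0$ of Lemma~\ref{l.quiet}, with speed
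$\vartheta=d(G)/(h^3K)$. Stop it at the first time $t_2$ at which one
of the following occurs:
\[
 \text{(i) }\int_{t-3T}^t\eta=B(G(t));\qquad
 \text{(ii) }G=G_*;\qquad
 \text{(iii) }G=K-R;\qquad
 \text{(iv) }t=t_0+h^{10}K .
\]
At time $t_0$ the integral equals $3h^2<B$, and $G>\max(G_*,K-R)$. We
show that none of the four events can occur at $t_2$.

\medskip\noindent\emph{Step 2: location of the deficit.} Fix
$t\in[t_0,t_2]$, and evaluate $d,p,\Phi,B$ at $G(t)$. Within distance
$d/2$ of $G(t)$, these four functions vary by a factor at most $2$.
Follow~\eqref{probe} backwards from $t$, using the stopping rule (i) and
$B\ll d/h$. The probe cannot leave this neighborhood during a time
$6T$, and
\begin{equation}\label{move}
 -CB\leq G(s)-G(t)\leq Cd/h\qquad(t-6T\leq s\leq t).
\end{equation}
Let
\[
 a=d/h^2,\qquad\A=\{\ell:X_\ell(t_0)\leq G(t)+d/2\},\qquad
 f=\av{1;\A}.
\]
By~\eqref{d}, $f\leq2p$ and $af\leq\Phi/h$. By~\eqref{dyn},
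Lemma~\ref{l.good}(ii), \eqref{q3} and~\eqref{num}, for
$t_0\leq s\leq t$ we have
\begin{equation}\label{frozen}
 -a-\omega_\ell\leq X_\ell(s)-X_\ell(t_0)
 \leq a+\omega_\ell+\int_{t_0}^tI_\ell,\qquad
 \int_{t_0}^t\av I\leq\Phi/h .
\end{equation}

Apply Proposition~\ref{p.probe} at any time
$s\in[\max(t_0,t-3T),t]$, with $2B$ in place of $B$. By~\eqref{num},
$\av E\leq\Phi/h$. This remains true if we add $K$ to $E_\ell$ on the
negligible fraction of links with $\omega_\ell>1$. By~\eqref{move}
and~\eqref{frozen}, the other links outside $\A$ stay at least $d/4$
above the probe on $[\max(t_0,s-T),s]$. Parts (a) and (b) therefore give
\[
 Q_\ell\leq2E_\ell\qquad(\ell\notin\A).
\]
On the other hand, (a), \eqref{move} and~\eqref{frozen} give
\[
 \avv q=\av Q\geq\Phi-4af-C\Phi/h\geq(1-C/h)\Phi .
\]

Assign each route with $\hat y_r<\eta$ to one of its links with
$\hat y_\ell=\hat y_r$. By (c), the routes assigned to $\ell$ have total
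deficit at most $\min(Q_\ell,\,2P_\ell+5a+E_\ell)$. By (b) and the bound
on $Q_\ell$ outside $\A$, this is at most
$C(a\ind{\ell\in\A}+E_\ell)$. These routes thus contribute at most
$C\Phi/h$ to $\avv q$. So do the routes not contained in $\A$.

Let $\phi$ be the indicator of the remaining routes, for which
$r\subset\A$ and $\hat y_r=\eta$. We have shown that
$\avv{\phi q}\geq\Phi/2$. Lemma~\ref{l.samp} with $\theta=1$ gives
$\avv{\phi q}\leq2\avv{\phi u}+Ch^2B$. By~\eqref{num},
\begin{equation}\label{loc}
 \avv{\phi u}\geq\Phi/5\qquad\text{at time }s .
\end{equation}
Since $u_r\leq\lambda K$, it follows that
\begin{equation}\label{power}
 \Phi\leq5Kf^L .
\end{equation}

\medskip\noindent\emph{Step 3: the probe cannot stop.}
Let $Y=\avv{(\lambda K-u_r)\ind{r\subset\A}}$. Then
$0\leq Y\leq\min(Kf^L,R)$. On $[t-3T,t]$,
\[
 \dot Y+Y/K=\avv{(\hat y_r-1/K)u_r\ind{r\subset\A}}
 \geq(\eta-1/K)\Phi/5 .
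\]
This follows from~\eqref{loc} after $t_0$, and is trivial before $t_0$.
Integration gives $\int_{t-3T}^t\eta\leq CB/h$, which excludes~(i).

From~\eqref{power} and $f\leq2p$ we get $\mu Kp^{L-2}\geq c$. Hence
$p>\delta$, which excludes~(ii).

If $G(t)\leq K-19R_0$, then~\eqref{power}, \eqref{q1} and~\eqref{d} give
$\Phi\leq CR_0f\leq CR_0\Phi/(hd)$. So $d\leq CR_0/h$ at all such
positions. Had the probe reached $K-R$, we would have
\[
 \Phi(x+CR_0/h)\geq(1+1/h)\Phi(x)\qquad(K-R\leq x\leq K-19R_0).
\]
The function $\Phi$ would grow by a factor $e^{ch^2}$ over this range.
As $1\leq\Phi\leq R$, this excludes~(iii).

Finally, during each period of length $T$ within $[t_0,t_2]$, the probe
descends by at least $d/(3h)$, where $d$ is evaluated at the end of the
period. Start from any position $G_0$. As long as
$\Phi(G)\geq\Phi(G_0)/(1+1/h)$, we have
$d(G)\geq\min(R_0,\max(1,G_0-G))$. If this lasted for $Ch^3$ periods,
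$G_0-G$ would exceed $R$. So $\Phi(G)$ is divided by $1+1/h$ at least
once every $Ch^3$ periods. This can happen at most $Ch^2$ times. Thus
$t_2-t_0\leq Ch^5T=Ch^7K$, which excludes~(iv).

This contradiction shows that $K\geq h^{-30L}K_*$, and completes the
proof of Theorem~\ref{t.path}.\qed

\section{Conclusions}

In large well mixed networks with equal link loads, exponential sizes
and routes of $L\geq3$ links, the mean transfer time under max-min
fairness grows like $(1-\rho)^{-(2-2/L)}$, up to logarithmic factors.
The exponent is $4/3$ for three links and $3/2$ for four. It approaches
the value $2$ predicted in~\cite{F} for the min policy only as routes
become long. In this regime the choice between max-min and balanced
fairness changes transfer times by a power of $1/(1-\rho)$.

The result is asymptotic. The size of the network tends to infinity
before the load tends to one, and we have not optimized the logarithmic
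factors, which we expect to be removable. The mixing
condition~\eqref{mix} excludes the hypercube of~\cite{F}, and the proof
relies on exponential sizes. It would be useful to know whether the
exponent persists without these two assumptions, and how large a
network must be for it to appear.

\begin{thebibliography}{99}\small

\bibitem{BG} D. Bertsekas and R. Gallager, \emph{Data Networks}, 2nd
ed., Prentice Hall, 1992.

\bibitem{MR} L. Massouli\'e and J. Roberts, ``Bandwidth sharing and
admission control for elastic traffic,'' \emph{Telecommunication
Systems}, vol.~15, pp.~185--201, 2000.

\bibitem{VLK} G. de Veciana, T.-J. Lee and T. Konstantopoulos,
``Stability and performance analysis of networks supporting elastic
services,'' \emph{IEEE/ACM Trans. Networking}, vol.~9, 2001.

\bibitem{Br} M. Bramson, ``Network stability under max-min fair
bandwidth sharing,'' \emph{Ann. Appl. Probab.}, vol.~20, 2010.

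\bibitem{BP2} T. Bonald and A. Prouti\`ere, ``On stochastic bounds for
monotonic processor sharing networks,'' \emph{Queueing Systems},
vol.~47, 2004.

\bibitem{BMPV} T. Bonald, L. Massouli\'e, A. Prouti\`ere and
J. Virtamo, ``A queueing analysis of max-min fairness, proportional
fairness and balanced fairness,'' \emph{Queueing Systems}, vol.~53,
pp.~65--84, 2006.

\bibitem{KKLW} W. N. Kang, F. P. Kelly, N. H. Lee and R. J. Williams,
``State space collapse and diffusion approximation for a network
operating under a fair bandwidth sharing policy,'' \emph{Ann. Appl.
Probab.}, vol.~19, 2009.

\bibitem{STZ} D. Shah, J. N. Tsitsiklis and Y. Zhong, ``Qualitative
properties of $\alpha$-fair policies in bandwidth-sharing networks,''
\emph{Ann. Appl. Probab.}, vol.~24, 2014.

\bibitem{WMSY} W. Wang, S. T. Maguluri, R. Srikant and L. Ying,
``Heavy-traffic insensitive bounds for weighted proportionally fair
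bandwidth sharing policies,'' \emph{Math. Oper. Res.}, vol.~47, 2022.

\bibitem{BP} T. Bonald and A. Prouti\`ere, ``On performance bounds for
balanced fairness,'' \emph{Performance Evaluation}, vol.~55,
pp.~25--50, 2004.

\bibitem{F} G. Fayolle, A. de La Fortelle, J.-M. Lasgouttes,
L. Massouli\'e and J. Roberts, ``Best-effort networks: modeling and
performance analysis via large networks asymptotics,'' in \emph{Proc.
IEEE Infocom}, 2001; arXiv:1207.3650.

\bibitem{FL} G. Fayolle and J.-M. Lasgouttes, ``A nonlinear integral
operator encountered in the bandwidth sharing of a star-shaped
network,'' in \emph{Mathematics and Computer Science}, Birkh\"auser,
2000.

\bibitem{FL2} G. Fayolle and J.-M. Lasgouttes, ``Partage de bande
passante dans un r\'eseau : approches probabilistes,'' INRIA research
report, 2001.

\bibitem{BLP} M. Bramson, Y. Lu and B. Prabhakar, ``Randomized load
balancing with general service time distributions,'' in \emph{Proc. ACM
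Sigmetrics}, 2010.

\bibitem{CT} M. G. Crandall and L. Tartar, ``Some relations between
nonexpansive and order preserving mappings,'' \emph{Proc. Amer. Math.
Soc.}, vol.~78, 1980.

\bibitem{ZK} I. B. Ziedins and F. P. Kelly, ``Limit theorems for loss
networks with diverse routing,'' \emph{Adv. Appl. Probab.}, vol.~21,
1989.

\end{thebibliography}
\end{document}
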